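# Nearly Benign Overfitting of Deep ReLU Networks under Lazy Logistic Training: A Gaussian Law in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deep ReLU networks trained to convergence on the logistic loss in the lazy regime. The data distribution is fixed, the labels are noisy, and the sample size tends to infinity. For inputs on a $d$-dimensional manifold, we prove that the normalized output at a test point is Gaussian, up to an error exponentially small in $d$. Its mean and variance solve an explicit two-variable problem that involves only $d$ and the local noise rate. This determines the test error and the distribution of training margins, for every depth and without regularity of the decision boundary. In particular, when the noise rate is bounded away from $1/2$, a network that fits every wrong label exceeds the Bayes error by at most $e^{-\Omega(d)}$.

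## 1 Introduction

Classifiers that fit noisy labels exactly often come close to the Bayes error (Belkin, Ma and Mandal, 2018). For networks trained on the logistic loss, the standard explanations require the dimension to grow with the sample size $n$ (Frei et al., 2022). They do not cover a fixed problem with more and more data.

Zhu et al. (2023) ask when *deep* ReLU networks overfit benignly under lazy training, and they allow a fixed dimension. Their test error bound (their Theorem 1) concerns the iterate after one pass over the data. Their training loss bound (their Theorem 4) uses a much smaller step size and polynomially many steps. This leaves open the test error of a network that has actually fitted the noise. Their ratio of mean margin to Lipschitz constant is poorly suited to that network, because opposite labels occur at distance $O(n^{-1/d})$.

We compute this test error up to a term exponentially small in the intrinsic dimension.

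### 1.1 Contributions and technical challenges

- Theorem 1 gives a formula for the test error as $n\to\infty$. The excess over the Bayes error is at most $d^{-1/2}$, and is exponentially small in $d$ when the noise rate stays away from $1/2$.
- Theorem 2 identifies the laws of the test output and of the training margins. Given the local noise rate, they do not depend on the depth, the input density or the ambient dimension.
- Proposition 1 locates a transition at noise rate $\eta\asymp1/d$. Across it, the mass of the margin law at the minimal margin rises from zero to one.

**Technical challenges.** The trained classifier solves an inequality-constrained problem, so it is nonlinear in the labels. Its features are not Gaussian, and a single sample keeps a nonvanishing influence as $n\to\infty$. We show that the sharp Hausdorff–Young inequality makes this influence exponentially diffuse in $d$. This allows a rigorous cavity analysis of a softened problem on a flat torus. An energy comparison then transfers the result to the network.

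### 1.2 Related work

**Overfitting in fixed dimension:** Least-squares interpolation with Laplace and ReLU tangent kernels is inconsistent (Rakhlin and Zhai, 2019; Haas et al., 2023). Karhadkar et al. (2026) prove related results in Sobolev spaces. Mallinar et al. (2022) predict an excess squared error of order $1/d$ from a Gaussian-feature heuristic. Kornowski et al. (2023) analyze two-layer classifiers for $d=1$ and for $d\gtrsim n^2\log n$. The closest result is that of Belkin, Hsu and Mitra (2018), who prove an exponentially small excess error for simplicial interpolation, an explicit local averaging rule.

**Exact asymptotics of maximum margin:** Scalar equations of the kind obtained here are known from replica calculations (Dietrich et al., 1999) and for Gaussian features (Montanari et al., 2019; Cui et al., 2023). Hsu et al. (2021) show that all samples become support vectors under strong overparameterization. Our result concerns the actual kernel on a fixed distribution.

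**Tools:** We adapt the leave-one-out method (El Karoui et al., 2013), self-concordance of the logistic loss (Bach, 2010), and second-order Poincaré arguments (Chatterjee, 2009; Last et al., 2016). We also use separation bounds for Gram matrices (Ball, 1992) and PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002). Bietti and Bach (2021) showed that the singularity of the tangent kernel has the same order at every depth.

## 2 Problem Settings

### 2.1 Notation

The letters $c,C$ denote positive absolute constants unless stated otherwise. The variable $Z$ is standard Gaussian and independent of everything else, and $\Phi$ is its distribution function. We write $W_1$ for the Wasserstein distance and put $\theta=1/(d+1)$.

### 2.2 Network

We consider a fully connected ReLU network of depth $L\ge2$ with unit-norm inputs. For two inputs at angle $\vartheta_1$, its neural tangent kernel $K=K_L$ (Jacot et al., 2018) is given by $K_1=\cos\vartheta_1$ and
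$$\cos\vartheta_{l+1}=\frac{\sin\vartheta_l+(\pi-\vartheta_l)\cos\vartheta_l}{\pi},\qquad K_{l+1}=\Big(1-\frac{\vartheta_l}{\pi}\Big)K_l+\cos\vartheta_{l+1}.\tag{1}$$

### 2.3 Optimization algorithm

By lazy training we mean the infinite-width dynamics of gradient descent on the logistic loss:
$$f^{(t+1)}=f^{(t)}+\frac{\alpha}{n}\sum_{i=1}^n\frac{y_iK(x_i,\cdot)}{1+\exp(y_if^{(t)}(x_i))}.$$
Soudry et al. (2018, Theorem 3) show that on separable data, for small $\alpha$ and any initialization, the iterates divided by $\log t$ converge to the hard-margin solution. Our kernel is strictly positive definite on the data (Appendix D). Hence $f^{(t)}/\log t$ converges pointwise to
$$\hat f_n=\operatorname{argmin}\{\|g\|_K:\ y_ig(x_i)\ge1\text{ for all }i\le n\}.$$
This classifier has zero training error.

## 3 Main Results on Binary Classification

### 3.1 Data generation process

The training pairs and the test pair $(x,y)$ are i.i.d. on $M\times\{\pm1\}$. Let $\rho_\pm$ be the density of the measure $\mathbb P(x\in\cdot\,,\,y=\pm1)$ with respect to volume on $M$. The local noise rate is
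$$\eta(x)=\frac{\min(\rho_+(x),\rho_-(x))}{\rho_+(x)+\rho_-(x)},$$
and the Bayes error is $\mathbb E\,\eta(x)$.

### 3.2 Assumptions

**Assumption 1.** $M$ is a smooth compact $d$-dimensional submanifold, without boundary, of a unit sphere. It contains no antipodal pair.

**Assumption 2.** The densities $\rho_\pm$ are bounded and continuous almost everywhere, and $\eta(x)>0$ almost surely.

**Remark:** The support may be a proper subset of $M$. Bounded inputs in $\mathbb R^d$ satisfy Assumption 1 after a constant coordinate is appended and the result is normalized, since their image can be closed up in a sphere of one more dimension. This covers bounded log-concave mixtures with random label flips, as in Zhu et al. (2023). We need neither log-concavity nor separation.

### 3.3 Theoretical guarantees

For a random label $y$ and $h=\mu+\sigma Z$, define
$$\Psi=\mathbb E(1-yh)_+^2,\qquad B=\mathbb E[y(1-yh)_+],\qquad p=\mathbb P(yh<1),$$
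and consider
$$\min_{\mu\in\mathbb R,\ \sigma>0}\ \sigma^{-2/(d+1)}\,\Psi(\mu,\sigma).\tag{2}$$

**Proposition 1.** Let $d\ge2$ and $\mathbb P(y=-1)=\eta\in(0,1/2]$. Problem (2) has a unique minimizer $(\mu_\eta,\sigma_\eta)$. It is continuous in $\eta$ and is the unique solution of
$$B=0,\qquad(d+1)\sigma^2p=\Psi.\tag{3}$$

(a) We have $\mu_\eta\ge1-2\eta$ and $2\eta/(d+1)\le\sigma_\eta^2\le1/(d-1)$.

(b) For fixed $\eta$, we have $\mu_\eta=1-2\eta$, $\sigma_\eta^2=4\eta(1-\eta)/d$ and $p=1$, up to errors exponentially small in $d$.

(c) If $d\to\infty$ and $\eta d\to\tau\in(0,\infty)$, then $p\to\Phi(-k)$, where $k$ is the unique solution of $(\mathbb E(Z-k)_+)^2=\tau\Phi(-k)$.

Let $(\mu_x,\sigma_x)$ solve (2) for the conditional law of $y$ given $x$, and set $h_x=\mu_x+\sigma_xZ$.

**Theorem 1 (test error).** There are absolute constants $c_0,d_0>0$ such that, under Assumptions 1 and 2, for all $d\ge d_0$ and $L\ge2$,
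$$\limsup_{n\to\infty}\Big|\mathbb P\big(y\hat f_n(x)\le0\big)-\mathbb P(yh_x\le0)\Big|\le e^{-c_0d}.$$
Consequently,
$$\limsup_{n\to\infty}\mathbb P\big(y\hat f_n(x)\le0\big)\le\mathbb E\,\eta(x)+\mathbb E\Big[(1-2\eta(x))\,\Phi\big(-(1-2\eta(x))\sqrt{d-1}\big)\Big]+e^{-c_0d}.$$

**Theorem 2 (outputs and margins).** Suppose also that $\eta(x)\ge e^{-c_0d}$ almost surely. Then
$$\limsup_{n\to\infty}\ \mathbb E_x\sup_t\Big|\mathbb P\big(\hat f_n(x)\le t\mid x\big)-\Phi\Big(\frac{t-\mu_x}{\sigma_x}\Big)\Big|\le e^{-c_0d}.$$
Moreover, for every 1-Lipschitz $\varphi:\mathbb R\to[0,1]$,
$$\limsup_{n\to\infty}\Big|\mathbb E\,\frac1n\sum_{i=1}^n\varphi\big(y_i\hat f_n(x_i)\big)-\mathbb E\,\varphi\big(\max(1,yh_x)\big)\Big|\le e^{-c_0d}.$$

**Remark:** If $\eta(x)\le\bar\eta<1/2$, the limiting excess error is at most $2\exp(-c(1-2\bar\eta)^2d)$. This exponential order cannot be improved in general. Take a constant rate $\eta<1/2$ with $(1-2\eta)^2<8c_0\eta(1-\eta)$. By Proposition 1(b) the Gaussian term dominates, and as $d\to\infty$ the excess error equals
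$$(1+o(1))\,(1-2\eta)\,\Phi\Big(-\frac{(1-2\eta)\sqrt d}{2\sqrt{\eta(1-\eta)}}\Big).$$

### 3.4 Proof of Theorems 1 and 2

We state four lemmas, proved in the appendix, and then deduce the theorems. From now on $d$ is large and $\varepsilon=e^{-\kappa d}$, where the absolute constant $\kappa\in(0,1/100)$ is fixed in Appendix C.

Let $\mathbb T=(\mathbb R/\ell\mathbb Z)^d$, with volume $|\mathbb T|=\ell^d$. All $L^q$ norms use Lebesgue measure. Let $v_d$ be the volume of the unit ball. Using Fourier coefficients in the orthonormal basis, set
$$\lambda(\omega)=(v_d|\omega|^d)^{1+1/d},\qquad\mathcal E(g)=\sum_{\omega\in\ell^{-1}\mathbb Z^d}\lambda(\omega)|\hat g(\omega)|^2,\qquad\|g\|_\varepsilon^2=\mathcal E(g)+\varepsilon\|g\|_2^2.$$
Let $H$ be the Hilbert space with norm $\|\cdot\|_\varepsilon$. Let $\Gamma_w$ be the convolution kernel with symbol $1/(\lambda+w)$, so that $G=\Gamma_\varepsilon$ is the reproducing kernel of $H$. For a finite set of points, $\delta_i$ denotes the distance from $x_i$ to its nearest neighbor, capped at 1.

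**Lemma 1.** (a) If $\ell\ge4$, any values $c_i$ at distinct points have an interpolant $g$ with $\|g\|_\varepsilon^2\le4\sum_ic_i^2/\delta_i$.

(b) If $\ell\ge\ell_0(d)$, then $G(0)\le Cd$, $\|G\|_1\le d^{Cd}$, and $\|g\|_4\le\varepsilon^{-C}e^{-cd}\|g\|_\varepsilon$ for all $g\in H$. Here $c,C$ do not depend on $\kappa$.

The second lemma compares a function of small energy with its values on a sample.

**Lemma 2.** There is $b_d>0$ with the following property. Let $Y$ be a Poisson process on $\mathbb T$ of intensity $\rho\le1$. Let $g$ be a random function, possibly depending on $Y$, with
$$\mathbb E\big[\mathcal E(g)+b_d\ell^{-d-1}\|g\|_2^2\big]\le E_0|\mathbb T|.$$
For $I\subset\mathbb R$ put $V(I)=\rho\,\mathbb E\operatorname{vol}\{g\in I\}/|\mathbb T|$ and $N(I)=\mathbb E\#\{x\in Y:g(x)\in I\}/|\mathbb T|$. If $I^t$ is the closed $t$-neighborhood of $I$, then
$$V(I)\le2N(I^t)+Cd^2(E_0/t^2)^{1-2\theta}\qquad\text{for all }t>0.$$
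The same holds with $V$ and $N$ exchanged.

Now let $X$ be a unit-intensity Poisson process on $\mathbb T$ with independent labels, equal to $-1$ with probability $\eta$. Define the softened problem
$$f=\operatorname*{argmin}_{g\in H}\ \tfrac12\|g\|_\varepsilon^2+\sum_{i\in X}q(y_ig(x_i)),\qquad q(v)=\varepsilon\log\big(1+e^{(1-v)/\varepsilon^2}\big).$$
With coefficients $a_i=-y_iq'(y_if(x_i))$, its optimality condition is
$$\langle f,g\rangle_\varepsilon=\sum_ia_ig(x_i)\qquad(g\in H).\tag{4}$$
The law of $f$ is translation invariant. Write $F=f(0)$.

**Lemma 3.** Let $\varepsilon^{1/100}\le\eta\le1/2$ and $\ell\ge\ell_0(d)$.

(a) $\mathbb E\|f\|_\varepsilon^2\le C|\mathbb T|$ and $\mathbb EF^4\le d^{Cd}$.

(b) $W_1(F,\ \mu_\eta+\sigma_\eta Z)\le\sqrt\varepsilon$.

(c) Insert a point at $0$ with an independent label $y$, and let $v$ and $a$ be its margin and coefficient after refitting. Then $v\ge yF$ and $\mathbb E(1-v)_+^2\le\varepsilon^2$. With probability at least $1-\varepsilon$,
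$$|v-\max(1,yF)|\le\varepsilon,\qquad|a|\ge(1-yF)_+/(2d)-\varepsilon.$$

The last lemma compares $f$ with the network.

**Lemma 4.** Let $\rho_\pm$ be continuous at $x_0$, with $\rho_+(x_0)\ge\rho_-(x_0)>0$, and put $\eta=\eta(x_0)$. Let $Q$ be a sufficiently small cube centered at $x_0$ in normal coordinates, let $x$ be uniform in $Q$, and let $n$ be large.

(a) If $\eta<\varepsilon^{1/100}$, then $\mathbb P(\hat f_n(x)\le0)\le\varepsilon^{1/150}$.

(b) Otherwise, a dilation identifies $Q$ with a torus of side $\ell\to\infty$. The labeled sample in $Q$ can be coupled with $X$ so that they differ in at most $\varepsilon|\mathbb T|$ points in expectation. The set $\{|\hat f_n-f|>3\varepsilon^{1/10}\}$ has expected volume at most $C\varepsilon^{1/6}|\mathbb T|$, and the same bound holds for its expected number of points of $X$.

*Proof of Theorems 1 and 2.* By Vitali's covering theorem, finitely many disjoint cubes as in Lemma 4, with labels exchanged where needed, cover input probability at least $1-\varepsilon$. Take them so small that, on each one, the densities are constant up to a factor $1\pm\varepsilon$ and the law of $h_x$ is constant up to $\varepsilon$ in total variation. The latter is possible by Proposition 1, since $\mu_{1/2}=0$.

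On a cube of type (b), Lemmas 3(b) and 4(b) couple $\hat f_n(x)$ to within $4\varepsilon^{1/10}$ of $\mu_\eta+\sigma_\eta Z$. The failure probability, averaged over $x$, is at most $C\varepsilon^{1/6}$. Since $\sigma_\eta\ge\varepsilon^{1/200}/\sqrt d$, the averaged Kolmogorov distance is at most $\varepsilon^{1/20}$. Lemmas 3(b,c) and 4(b), with the Mecke formula, give the law of the training margins to the same accuracy.

On a cube of type (a), both $\hat f_n(x)$ and $h_x$ have the sign of the majority label except with probability $2\varepsilon^{1/150}$. This follows from Lemma 4(a) and Proposition 1(a).

Sum over the cubes and take $c_0=\kappa/200$. Under the hypothesis of Theorem 2, all cubes can be chosen of type (b). The second bound in Theorem 1 follows from Proposition 1(a). ∎

## 4 Conclusion and limitations

For a fixed distribution, the cost of fitting wrong labels by lazy logistic training is governed by the intrinsic dimension and the local noise rate, through problem (2).

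We take the width, the training time and the sample size to infinity in that order, and give no rate in $n$. The constant $c_0$ is small and has not been optimized. For a constant noise rate far from $1/2$, our error term exceeds the Gaussian tail. There we prove exponential decay but do not identify the exact exponent.

## Appendix introduction

Appendix A treats the scalar problem. Appendix B proves Lemmas 1 and 2. Appendices C and D prove Lemmas 3 and 4.

## A Proof of Proposition 1

Gaussian integration by parts gives
$$\partial_\mu\Psi=-2B,\quad\partial_\mu^2\Psi=2p,\quad\partial_\sigma\Psi=2\sigma p,\quad\Psi=\mathbb E(1-yh)_+-\mu B+\sigma^2p.\tag{5}$$
For every $h$, at least one label has $yh<1$, so $p\ge\eta$. Jensen's inequality gives $\Psi\ge\max\{2\eta,\ \eta(1+|\mu|)^2\}$.

Thus $\Psi(\cdot,\sigma)$ has a unique minimizer $\mu(\sigma)$, and $|\mu'(\sigma)|=|\partial_\sigma B|/p\le1/\eta$. The function $\psi(\sigma)=\min_\mu\sqrt\Psi$ is convex, because $\sqrt\Psi$ is jointly convex. It satisfies $\sqrt{2\eta}\le\psi\le1+\sigma$ and $\psi\psi'=\sigma p$. Put $\xi=(d+1)\sigma\psi'-\psi$. At $\mu=\mu(\sigma)$,
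$$\psi\xi=(d+1)\sigma^2p-\Psi,\qquad\xi'\ge d\psi'\ge d\eta\sigma/(1+\sigma).\tag{6}$$
Since $\xi(0+)<0$, the function $\xi$ has a unique zero. It has the sign of $(\sigma^{-\theta}\psi)'$, so this zero solves (2). The implicit function theorem gives continuity in $\eta$.

**(a)** Equations (3) and (5) and Cauchy–Schwarz give $\frac d{d+1}\Psi\le\sqrt{p\Psi}$. Hence $\sigma_\eta^2\le(d+1)/d^2\le1/(d-1)$. The lower bound follows from $\Psi\ge2\eta$. Next,
$$B=1-2\eta-\mu+(1-\eta)\mathbb E(h-1)_+-\eta\,\mathbb E(-1-h)_+.\tag{7}$$
This decreases in $\mu$. For $\mu\ge0$ its last two terms have a nonnegative sum. So $\mu_\eta\ge1-2\eta$.

**(b)** For large $d$, expression (7) is negative at $(1-\eta,\sigma_\eta)$. Hence $0\le\mu_\eta\le1-\eta$, and the event $|h|>1$ is exponentially unlikely. Dropping the positive parts in (3) gives the claim.

**(c)** Write $\mu_\eta=1+k\sigma_\eta$ and $e_j=\mathbb E(Z-k)_+^j$. Part (a) and the equation $B=0$ force $\mu_\eta\to1$. Equations (3) then give
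$$\sigma_\eta e_1\sim2\eta,\qquad d\sigma_\eta^2(\Phi(-k)+\eta)\sim\sigma_\eta^2e_2+4\eta.$$
If $k\to-\infty$ along a subsequence, the left side of the second relation is $o(\eta)$. If $k\to+\infty$, it is of larger order than both terms on the right. So $k$ stays bounded, and every limit solves $e_1^2=\tau\Phi(-k)$. The solution is unique because $e_1^2/\Phi(-k)=e_1\,\mathbb E[Z-k\mid Z>k]$ is strictly decreasing. ∎

**Stability.** Suppose that $\sigma\le1$ and that both equations in (3) hold up to an error $\Delta\le1$. Then $|\mu-\mu(\sigma)|\le\Delta/\eta$. Since $|\partial_\mu p|\le1/\sigma$, we obtain $|\xi(\sigma)|\le Cd\Delta/\eta^{3/2}$. By (6), $|\sigma^2-\sigma_\eta^2|\le C\Delta/\eta^{5/2}$. Part (a) and the bound on $\mu'$ now give
$$|\mu-\mu_\eta|+|\sigma-\sigma_\eta|\le Cd\Delta/\eta^4.\tag{8}$$

## B Proofs of Lemmas 1 and 2

Let $p_d=\int_0^\infty(1+v^{1+1/d})^{-1}dv$, which lies in $[d/2,d+1]$. The substitution $v=v_d|\omega|^d$ and convergence of Riemann sums give
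$$\Gamma_w(0)\sim p_dw^{-\theta},\qquad w\|\Gamma_w\|_2^2\sim\theta p_dw^{-\theta}\qquad\text{as }w\ell^{d+1}\to\infty.\tag{9}$$
In both relations, the ratio of the two sides depends only on $d$ and $w\ell^{d+1}$.

### B.1 Proof of Lemma 1

**(a)** Let $\phi$ be proportional to $(1-|x|)_+$ with $\|\phi\|_2=1$. Then $\|\nabla\phi\|_2^2=(d+1)(d+2)/2$. Put $\phi_r=r^{-d/2}\phi(\cdot/r)$. Since $v_d\le1$ for large $d$,
$$\int_0^\infty|\hat\phi_r(\omega)|^2dr=\frac{\int|\omega'||\hat\phi(\omega')|^2d\omega'}{dv_d|\omega|^{d+1}}\le\frac1{\lambda(\omega)}.$$
Also $|\hat\phi_r|\le1$ for $r\le1$. Hence $\int_0^1|\hat\phi_r|^2dr\le2/(\lambda+\varepsilon)$, and
$$\sum_{i,j}\alpha_i\alpha_jG(x_i-x_j)\ge\frac12\int_0^1\Big\|\sum_i\alpha_i\phi_r(\cdot-x_i)\Big\|_2^2dr\ge\frac14\sum_i\delta_i\alpha_i^2.$$
The last step holds because the $i$-th bump meets no other bump when $r<\delta_i/2$. Inverting this matrix inequality proves (a).

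**(b)** The bound on $G(0)$ follows from (9). The kernel $G$ is the periodization of its Euclidean counterpart $G_\infty$. By scaling, $\varepsilon\|G_\infty\|_1$ is the $L^1$ norm of the inverse Fourier transform of $s(\omega)=(1+|\omega|^{d+1})^{-1}$.

In each coordinate, $s$ extends holomorphically to a disc of radius $c|\omega|/d$. On that disc $|s|\le2|\omega|^{-d-1}$ and $|1-s|\le2|\omega|^{d+1}$. Cauchy's estimate gives $\|\partial_j^ds\|_2\le d^{Cd}$. Plancherel's theorem and Cauchy–Schwarz with the weight $1+\sum_j|x_j|^d$ then give $\|G\|_1\le\|G_\infty\|_1\le d^{Cd}$.

Beckner's (1975) inequality on $\mathbb R^d$ states that $\|\hat u\|_4\le(16/27)^{d/8}\|u\|_{4/3}$. It yields $\|G_\infty\|_4\le\varepsilon^{-C}e^{-cd}$. On the fundamental cube, $G-G_\infty$ is bounded and tends to zero in $L^1$ as $\ell\to\infty$. So the same bound holds for $\|G\|_4$.

Young's inequality gives $\langle u,G*u\rangle\le\|G\|_4\|u\|_{8/7}^2$. By duality, $\|g\|_8^2\le\|G\|_4\|g\|_\varepsilon^2$. Interpolating with $\|g\|_2\le\varepsilon^{-1/2}\|g\|_\varepsilon$ finishes the proof. ∎

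### B.2 Proof of Lemma 2

By (9), we can choose $b_d$ so that $\Gamma_w(0)\le2p_dw^{-\theta}$ for all $w\ge w_0:=b_d\ell^{-d-1}$. We may assume $\beta:=E_0/t^2\le1/2$. Put $\tau^2=t^2\beta^\theta/(16p_d\log(1/\beta))$.

Let $\pi$ be the law of the centered Gaussian field with covariance $\tau^2\Gamma_{w_0}$. Let $\pi_g$ be the Gaussian law with mean $g$ and covariance $\tau^2\Gamma_{w_0+\beta}$. Summing over Fourier modes gives
$$\frac{\mathbb E\,\mathrm{KL}(\pi_g\|\pi)}{|\mathbb T|}\le\frac{E_0}{2\tau^2}+\frac12\int_{w_0}^{w_0+\beta}\Gamma_w(0)\,dw\le Cd^2\beta^{1-2\theta}.$$
For $u\sim\pi_g$ and each $x$, we have $|u(x)-g(x)|\le t/2$ except with probability $2\beta$.

For a fixed function $u$, let $V_u=\rho\operatorname{vol}\{u\in I^{t/2}\}$, and let $N_u$ count the points of $Y$ in that set. Since $N_u$ is Poisson with mean $V_u$,
$$\mathbb E\,e^{(1-1/e)V_u-N_u}=\mathbb E\,e^{N_u-(e-1)V_u}=1.$$
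Apply the inequality $\mathbb E_{\pi_g}S\le\mathrm{KL}(\pi_g\|\pi)+\log\mathbb E_\pi e^S$ to each exponent $S$, and take expectations. By Jensen's inequality the logarithmic term has nonpositive mean. Both claims now follow from
$$\mathbf 1\{g(x)\in I\}-2\beta\le\pi_g\big(u(x)\in I^{t/2}\big)\le\mathbf 1\{g(x)\in I^t\}+2\beta.\qquad∎$$

## C Proof of Lemma 3

Call a quantity *moderate* if its absolute value is almost surely at most $\varepsilon^{-C}$. Call it *negligible* if it is moderate and its mean absolute value is at most $\varepsilon^{-C}e^{-cd}$. We write $\approx$ for a negligible difference. These constants do not depend on $\kappa$ or $\eta$. Fixed positive powers of negligible quantities are negligible, and so are their products with moderate quantities.

Write $\zeta=(z,y)$, and let $d\zeta$ be Lebesgue measure times the label law. A superscript $+$ denotes a quantity after inserting $\zeta$, and $D=D_\zeta$ denotes the resulting change. We use three standard facts for square-integrable Poisson functionals (Last and Penrose, 2017, Theorems 4.1, 18.7 and 20.2):

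- **Mecke formula:** $\mathbb E\sum_{\zeta\in X}S(\zeta,X)=\mathbb E\int S(\zeta,X\cup\{\zeta\})\,d\zeta$.
- **Poincaré inequality:** $\operatorname{Var}S\le\mathbb E\int(D_\zeta S)^2d\zeta$.
- **Covariance identity:** when the differences are square integrable, $\operatorname{Cov}(S,S')=\int_0^1\mathbb E\langle DS(X),DS'(X^t)\rangle_{L^2(d\zeta)}\,dt$. Here $X^t$ keeps each point of $X$ with probability $t$ and adds an independent process of intensity $1-t$.

By translation invariance, we may also exchange integration over the inserted location for integration over the evaluation point, with the insertion fixed at $0$. We call this *recentering*.

### C.1 A priori bounds

The derivatives $q'$ and $q''$ are moderate, and $|(\log q'')^{(k)}|\le\varepsilon^{-2k}$ for $k=1,2$.

Compare $f$ with the interpolant of the labels from Lemma 1(a). A typical point has $\mathbb P(\delta\le t)\le t^d$ for $t<1$, so $\mathbb E\|f\|_\varepsilon^2\le C|\mathbb T|$. In particular $\mathbb EF^2\le C/\varepsilon$. By (4), $|F|\le\varepsilon^{-1}\sum_i|G(x_i)|$. Lemma 1(b) therefore gives $\mathbb EF^4\le d^{Cd}$. This proves (a).

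### C.2 Inserting one point

Put $w_j=q''(y_jf(x_j))$ and $\|g\|_R^2=\|g\|_\varepsilon^2+\sum_jw_jg(x_j)^2$. Let $R$ be the reproducing kernel for this norm, and write $R_x=R(x,\cdot)$. Then $\|R_x\|_R^2\le G(0)$. The map $g\mapsto(\sqrt{w_j}\,g(x_j))_j$ is a contraction for $\|\cdot\|_R$. Taking its adjoint gives, for vectors $u_j$ in any Hilbert space,
$$\Big\|\sum_jw_jR_{x_j}\otimes u_j\Big\|^2\le\sum_jw_j\|u_j\|^2.\tag{10}$$

Let $T$ be a Fourier multiplier with a deterministic, real, even and moderate symbol. Define $r(z)=(TR_z)(0)$, so that $\|r\|_R$ is moderate. Recentering and Lemma 1(b) give
$$\mathbb E\max_jr(x_j)^4\le|\mathbb T|^{-1}\,\mathbb E\sum_j\|TR_{x_j}\|_4^4\approx0.\tag{11}$$
In particular, $m=\max_j|R(z,x_j)|$ is negligible for each fixed $z$. Call the insertion *good* if $m\le\varepsilon^{C_1}$, where $C_1$ is a large absolute constant. It fails to be good with negligible probability.

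**Change in $f$.** Let $a$ be the coefficient of the inserted point. Let $w_j^\circ$ be the average of $q''$ between the old and new margins at $x_j$. Subtracting the two versions of (4) gives
$$\|Df\|_\varepsilon^2+\sum_jw_j^\circ Df(x_j)^2=a\,Df(z).\tag{12}$$
Thus both terms on the left are moderate, and $y\,Df(z)\ge0$.

If $J$ is the old objective, then $Df$ minimizes $g\mapsto J(f+g)-ag(z)$. For a good insertion, consider the gradient of this function at $g_0=aR_z$. It consists only of Taylor remainders at the $x_j$, each of size at most $C\varepsilon^{-2}w_jg_0(x_j)^2$. Its norm dual to $\|\cdot\|_R$ is therefore at most $\varepsilon^{-C}m$. Within distance $\varepsilon^2/\sqrt{G(0)}$ of $g_0$, the Hessian is at least $e^{-2}\|\cdot\|_R^2$. Convexity gives $\|Df-aR_z\|_R\le\varepsilon^{-C}m$. Using (12) for the remaining insertions, we conclude that
$$\|Df-aR_z\|_\varepsilon\approx0.\tag{13}$$

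**Change in $R$.** Let $\tilde R$ be the kernel that uses the new weights $w_j^+$ at the old points only. Put $w_\zeta=q''(yf^+(z))$ and $b=w_\zeta/(1+w_\zeta\tilde R(z,z))$. Then
$$R^+=\tilde R-b\,\tilde R_z\otimes\tilde R_z,\qquad\tilde R-R=-\sum_j(w_j^+-w_j)R_{x_j}\otimes\tilde R_{x_j}.$$
Let $s_j=\min(1,|Df(x_j)|/\varepsilon^2)$. The bound on $(\log q'')'$ gives
$$|w_j^+-w_j|\le\max(w_j,w_j^+)s_j,\qquad\max(w_j,w_j^+)s_j^2\le e\,\varepsilon^{-4}w_j^\circ Df(x_j)^2.$$
Split the sum according to which weight is larger, and apply (10) for $R$ or for $\tilde R$. By (12), $\|\tilde R-R\|_{H\otimes H}$ is always moderate.

For a good insertion we have $\max_j|Df(x_j)|\le\varepsilon^{-C}m$. So (10) gives $\sup_x\|\tilde R_x-R_x\|_\varepsilon\le\varepsilon^{-C}m$. Moreover,
$$w_j^+-w_j=w_j\big[t_jDf(x_j)+O(\varepsilon^{-4}Df(x_j)^2)\big],\qquad t_j=y_j(\log q'')'(y_jf(x_j)).$$
Substitute $aR_z$ for $Df$ and bound the errors by (10). This yields
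$$DR=-b\,R_z\otimes R_z-a\sum_jw_jt_jR(z,x_j)\,R_{x_j}\otimes R_{x_j}+E_\zeta,\qquad\|E_\zeta\|_{H\otimes H}\approx0.\tag{14}$$
All three terms have moderate norm in $H\otimes H$.

### C.3 Concentration

Call a Hilbert-valued functional $U$ *stable* if
$$\mathbb E\int\|D_\zeta U\|^4d\zeta\approx0\qquad\text{and}\qquad\mathbb E\int\langle D_\zeta U,V\rangle^2d\zeta\approx0$$
for every random $V$ of moderate norm that does not depend on $\zeta$.

**The vector $r$ is stable in $H$.** Apply $T$ to the first variable in (14) and evaluate at $0$. For any $E\in H\otimes H$,
$$\int\|(T\otimes I)E(x,\cdot)\|_\varepsilon^2dx\le\varepsilon^{-C}\|E\|^2.$$
After recentering, this shows that $\mathbb E\int\|Dr\|_\varepsilon^2d\zeta$ is moderate and that the third term of (14) contributes negligibly to both conditions.

For the fourth-moment condition, the first term has norm at most $\varepsilon^{-C}|r(z)|$, and $\|r\|_4\approx0$. The second term has norm at most $\varepsilon^{-C}m$ by (10), at every evaluation point. Its squared norm has a moderate integral over that point. Recentering gives the condition.

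For the second condition, put $g(z)=\langle R_z,V\rangle_\varepsilon$, so that $\|g\|_R\le\|V\|_\varepsilon$. The first term contributes $-b\,r(z)g(z)$, which is negligible in $L^2$ by Lemma 1(b). The second contributes $-a$ times the value at $z$ of
$$\sum_jw_jt_jr(x_j)g(x_j)R_{x_j}.$$
This function has negligible norm by (10) and (11). Hence $r$ is stable.

By the Poincaré inequality, every deterministic linear functional of $R_0$ with moderate norm has negligible variance. In particular, $R(z,z)\approx P:=\mathbb ER(0,0)$. Define $A(y,h)$ as the unique solution of
$$A=-yq'\big(y(h+PA)\big).$$
The function $A$ and its first two $h$-derivatives $A',A''$ are moderate. By (13),
$$a\approx A(y,f(z)),\qquad Df(z)\approx PA(y,f(z)),\qquad b\approx-A'(y,f(z)).\tag{15}$$
Put $F_T=(Tf)(0)$ and $U_T(\zeta)=A(y,f(z))\,r(z)$. Recentering in (13) and (15) gives
$$\mathbb E\int\big(D_\zeta F_T-U_T(\zeta)\big)^2d\zeta\approx0.\tag{16}$$

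**The vector $U_T$ is stable in $L^2(d\zeta)$.** Expand $DU_T=A\,Dr+(DA)\,r+(DA)(Dr)$. The first term is covered by the stability of $r$. The third has norm at most $\varepsilon^{-C}\|Df\|_4\|Dr\|_4\le\varepsilon^{-C}e^{-cd}\|Dr\|_\varepsilon$, which suffices for both conditions.

The middle term has norm at most $\varepsilon^{-C}\|Df\|_4\|r\|_4\le\varepsilon^{-C}e^{-cd}$. For any translation-covariant family of functions $e_\zeta$, recentering gives
$$\mathbb E\int\|e_\zeta r\|_2^2d\zeta\le\varepsilon^{-C}\,\mathbb E\|e_{(0,y)}\|_2^2.$$
Taking $e=DA$ proves the fourth-moment condition. The function $e=DA-aA'R_z$ has negligible $L^2$ norm, by Taylor's theorem, Lemma 1(b) and (13). So in the second condition we may replace $DA$ by $aA'R_z$.

What remains is $a\Lambda(R_z)$, where $\Lambda(g)=\int A'\,g\,r\,V$. Hölder's inequality and Lemma 1(b) show that $\Lambda$ has negligible norm on $H$. Hence $z\mapsto\Lambda(R_z)$ is negligible in $L^2$, and $U_T$ is stable.

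### C.4 Gaussianity

The overlap $O_t=\langle U_I(X),U_T(X^t)\rangle$ depends on three independent Poisson processes. An insertion changes it by some or all of the terms $\langle DU_I,U_T\rangle$, $\langle U_I,DU_T\rangle$ and $\langle DU_I,DU_T\rangle$. Stability and the Poincaré inequality give $\operatorname{Var}O_t\approx0$, uniformly in $t$.

Also $\mathbb E\int(D_\zeta F)^4d\zeta=\mathbb E\|Df\|_4^4\approx0$. Apply the covariance identity to $\varphi(F)$ and $F_T$, expand $\varphi$ to first order, and use (16). Comparing with the case where $\varphi$ is the identity gives
$$\big|\operatorname{Cov}(\varphi(F),F_T)-\mathbb E\varphi'(F)\operatorname{Cov}(F,F_T)\big|\le\Delta\,(\|\varphi'\|_\infty+\|\varphi''\|_\infty),\qquad\Delta\approx0.\tag{17}$$

Let $\mu$ and $\sigma^2$ be the mean and variance of $F$, and put $h=\mu+\sigma Z$. Differentiate $\mathbb E\varphi(\mu+\sqrt s(F-\mu)+\sqrt{1-s}\,\sigma Z)$ in $s$ and use (17) with $T=I$. This gives
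$$|\mathbb E\varphi(F)-\mathbb E\varphi(h)|\le\Delta(\|\varphi''\|_\infty+\|\varphi'''\|_\infty).$$
Mollifying a Lipschitz function at scale $\Delta^{1/3}$, we obtain
$$W_1(F,h)\approx0.\tag{18}$$

### C.5 Mean and variance

Equation (4) with $g=1$ and the Mecke formula give
$$\varepsilon\mu=\mathbb Ea\approx\mathbb EA(y,h).\tag{19}$$

Put $w=-\mathbb EA'(y,F)\in[0,\varepsilon^{-3}]$, $\Gamma=\Gamma_{\varepsilon+w}$ and $\bar R=\mathbb ER_0$. Both $\Gamma$ and $\bar R$ are even. For a deterministic $g$ of moderate norm,
$$g(0)=\langle R_0,g\rangle_\varepsilon+\sum_jw_jR_0(x_j)g(x_j).$$
Since $w_\zeta R_z^+=b\tilde R_z$, the mean of the sum is $\mathbb E\int b\,\tilde R(z,0)g(z)\,d\zeta$. By recentering, (15) and the concentration of linear functionals of $R_0$, this mean is $\approx w\int\bar Rg$. We also have $g(0)=\langle\Gamma,g\rangle_\varepsilon+w\int\Gamma g$. Taking $g=\bar R-\Gamma$ gives $\|\bar R-\Gamma\|_\varepsilon\approx0$. Therefore
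$$P\approx\Gamma(0),\qquad\int R_0\Gamma\approx\|\Gamma\|_2^2.$$

Next, (4) gives $F=\sum_ia_i\Gamma(x_i)+w\int f\Gamma$. Take the covariance with $F$, apply the Mecke formula and recenter. With $T$ equal to convolution by $\Gamma$ and the insertion at $0$, we get
$$\sigma^2=\mathbb E\big[a\,(TDf)(0)\big]+\operatorname{Cov}(a+wF,\ F_T).$$
The first term is $\approx\|\Gamma\|_2^2\,\mathbb EA(y,h)^2$. The second is negligible by (15), (17) and the choice of $w$. For large $\ell$, (9) now gives
$$(d+1)(\varepsilon+w)\sigma^2\approx P\,\mathbb EA(y,h)^2.\tag{20}$$

### C.6 Removing the softening

Fix $\kappa$ so small that each of the finitely many negligible bounds used in this appendix is at most $\varepsilon^{10}$. By (9), $1\le P\le2d$.

The number $s=yPA(y,h)$ solves $s=(P/\varepsilon)\big/\big(1+e^{(yh+s-1)/\varepsilon^2}\big)$, whose right side decreases in $s$. It follows that
$$0\le s\le(1-yh)_++\varepsilon^{3/2},\qquad\text{and}\qquad s\ge(1-yh)_+\ \text{ if }|h|\le1/(4\varepsilon).\tag{21}$$
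Since $h$ is Gaussian with $\mathbb Eh^2\le C/\varepsilon$, we get $\|PA-y(1-yh)_+\|_{L^2}\le2\varepsilon^{3/2}$. Gaussian integration by parts gives
$$Pw\sigma^2\approx-\sigma\,\mathbb E[Z\,PA]=\sigma^2p+O(\varepsilon).$$
Thus (19) and (20) become
$$B=\varepsilon P\mu+O(\varepsilon^{3/2}),\qquad(d+1)\sigma^2(p+\varepsilon P)=\Psi+O(d\varepsilon).$$
Inserting these in (5) gives $\Psi\le\sqrt{p\Psi}+\Psi/(d+1)+O(\varepsilon)$. Since $\Psi\ge2\eta\ge2\varepsilon^{1/100}$, we deduce that $\Psi\le2p$, $\sigma^2\le3/d$ and $|\mu|\le2/\sqrt\eta$. Hence (3) holds up to $O(d\varepsilon/\sqrt\eta)$. Now (8) and (18) prove (b).

For (c), the inequality $v\ge yF$ follows from (12). The function $s^2-(|s|-1/(8\varepsilon))_+^2$ has a moderate Lipschitz constant, and $\mathbb EF^2=\mathbb Eh^2$. So (18) and the Gaussian tail bound give
$$\mathbb E\big[(1+|F|)^2;\ |F|>1/(4\varepsilon)\big]\approx0.$$
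On the complementary event, (15) and (21) give the remaining assertions. ∎

## D Proof of Lemma 4

In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with everything else fixed.

### D.1 The kernel on $M$

The angle recursion in (1) is analytic on $[0,\pi)$, with derivative 1 at 0. Hence $K(x,x')$ is an analytic function of $|x-x'|\in[0,2)$, with slope $-L(L-1)/(2\pi)$ at 0. By Assumption 1, it is smooth off the diagonal of $M\times M$. Near the diagonal it has the form $k_1+|x-x'|k_2$ with $k_1,k_2$ smooth.

Such a kernel defines a classical pseudodifferential operator of order $-d-1$. Its principal symbol is the Fourier transform of the leading singularity, which is a positive multiple of $|\omega|^{-d-1}$. See Taylor (2011, Chapter 7) for this and for the calculus used below.

As a power series in $\langle x,x'\rangle$, the kernel has nonnegative coefficients, and all its even coefficients are positive. A signed measure of zero $K$-energy therefore annihilates all even continuous functions. Since $M\cap(-M)=\emptyset$, such a measure vanishes. So $K$ is strictly positive definite, $K^{-1}$ is elliptic of order $2s:=d+1$, and $\|\cdot\|_K$ is equivalent to the norm of $H^s(M)$.

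We use two standard estimates for a symmetric operator $\mathcal P$ of order $2s$:

- For smooth $\chi$, we have $|\langle[\mathcal P,\chi]u,v\rangle|=O(\|u\|_{H^s}\|v\|_{H^{s-1}})$.
- (Gårding's inequality.) If the principal symbol is positive in a chart, then $\langle\mathcal Pu,u\rangle\ge-O(\|u\|_2^2)$ for $u$ supported in a fixed compact subset of that chart.

Lemma 1(a), applied in finitely many charts with a partition of unity, gives $\|\hat f_n\|_K^2=O(\sum_i1/\delta_i)$. Since the densities are bounded, $\mathbb E\|\hat f_n\|_K^4=O(n^{2+2/d})$.

### D.2 Coupling and an upper bound on the energy

Fix $\gamma\le\varepsilon^2$, sufficiently small in terms of $d$. Choose $Q$ so that $\rho_\pm$ and the principal symbol of $K^{-1}$, written in coordinates, are within a factor $1\pm\gamma$ of their values at $x_0$. Dilate $Q$ to side $\ell$, where
$$\ell^d=(1-2\gamma)\,n\,(\rho_++\rho_-)(x_0)\operatorname{vol}(Q),$$
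and identify it with $\mathbb T$.

Poissonization and thinning give labeled Poisson processes $X\subset X'$, of intensities $1$ and at most $1+5\gamma$, such that the sample in $Q$ lies between them. This fails with probability exponentially small in $n$. All variables below have polynomially bounded moments, so that event contributes $o(1)$.

Multiplying $K$ by a constant does not change $\hat f_n$. We normalize it so that the dilated principal symbol of $K^{-1}$ at $x_0$ is $\lambda$. Then $\mathbb E\|\hat f_n\|_K^4=O(|\mathbb T|^2)$.

Fix a smooth cutoff $0\le\chi\le1$, supported inside $Q$ and equal to 1 on a fraction $1-\gamma$ of it. Put $u=\chi\hat f_n$. In the dilated coordinates,
$$|\hat f_n(x)-\hat f_n(x')|=O\big(\|\hat f_n\|_K|x-x'|^{1/2}\big).$$
Every point of $Q$ has samples of both labels within distance $o(\ell)$, uniformly and in mean square, and $\hat f_n$ has opposite signs at them. Hence $\mathbb E\|u\|_2^2=o(\ell^{d+1}|\mathbb T|)$.

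Let $\tilde f$ be any random function with translation-invariant law, such that $\mathbb E\|\tilde f\|_\varepsilon^2=O(|\mathbb T|)$ and $y_i\tilde f(x_i)\ge1$ on $X'$. We claim that
$$\mathbb E\,\mathcal E(u)\le(1+C\gamma)\,\mathbb E\,\mathcal E(\tilde f)+o(|\mathbb T|).\tag{22}$$

Undo the dilation and divide by $\ell^s$. In mean square, $\hat f_n$ and $\tilde f$ are then bounded in $H^s$. The functions $u$ and $\tilde f$ tend to zero in $L^2$, and hence in $H^{s-1}$. So every commutator and Gårding remainder below has expectation $o(|\mathbb T|)$.

The function $\hat f_n+\chi^2(\tilde f-\hat f_n)$ satisfies all the training constraints. Optimality gives $\langle\hat f_n,\chi^2(\tilde f-\hat f_n)\rangle_K\ge0$. Commuting one factor of $\chi$ gives $\|u\|_K^2\le\|\chi\tilde f\|_K^2$ up to a remainder. Gårding's inequality replaces both squared norms by $\mathcal E$, at the cost of a factor $1+C\gamma$.

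Finally, $\mathcal E(\chi\tilde f)$ equals the bilinear form $\mathcal E(\tilde f,\chi^2\tilde f)$ up to a remainder. By translation invariance, the mean of this form is $\mathbb E\,\mathcal E(\tilde f)$ times the average of $\chi^2$. This proves (22).

### D.3 Proof of (a)

Take $\tilde f=1+g$, where $g$ is the minimum-norm interpolant in $H$ of the values $y_i-1$ on $X'$. Lemma 1(a) and (22) give $\mathbb E\,\mathcal E(u)\le C\varepsilon^{1/100}|\mathbb T|$.

At positive samples where $\chi=1$, we have $u\ge1$. Apply Lemma 2 to the positive points of $X$, with $I=(-\infty,0]$ and $t=1/2$. It gives
$$\mathbb P(\hat f_n(x)\le0)\le C\gamma+Cd^2\varepsilon^{(1-2\theta)/100}\le\varepsilon^{1/150}.$$

### D.4 Proof of (b)

**Restoring feasibility.** Let $g$ be the minimum-norm interpolant on $X'$ of $c_i=y_i(1-y_if(x_i))_+$, and put $\tilde f=f+g$. We bound the mean of $\sum_ic_i^2/\delta_i$ per unit volume, using the Mecke formula and Lemma 3(a,c).

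- For an inserted point, $|c_i|\le1+|F|$. By Cauchy–Schwarz, the points with $\delta_i<d^{-C_2}$ contribute at most $d^{Cd}d^{-C_2(d-2)/2}$. This is below $\varepsilon^2$ for a large absolute constant $C_2$.
- The other points of $X$ contribute at most $d^{C_2}\varepsilon^2$.
- The other points of $X'\setminus X$ contribute at most $\gamma d^{Cd}$.

Thus $\mathbb E\|g\|_\varepsilon^2\le\varepsilon|\mathbb T|$, and (22) gives
$$\mathbb E\,\mathcal E(u)\le\mathbb E\,\mathcal E(f)+C\sqrt\varepsilon\,|\mathbb T|.\tag{23}$$

**Controlling the added $L^2$ penalty.** The function $u$ is nonnegative at positive samples and nonpositive at negative ones. Applying Lemma 2 to each class gives
$$\mathbb E\operatorname{vol}\{|u|\ge2t\}\le Cd^2\eta^{-1}t^{-2+4\theta}|\mathbb T|\qquad(t>0).$$
Hence $\mathbb E\int|u|^{2-6\theta}\le Cd^3|\mathbb T|/\eta$. The exponent conjugate to $2-6\theta$ lies in $[2,2+C/d]$. Interpolating between the two bounds of Lemma 3(a), the corresponding norm of $F$ is at most $d^C\varepsilon^{-1/2}$. Hölder's inequality now gives
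$$\varepsilon\,\mathbb E\int|fu|\le d^C\eta^{-1}\sqrt\varepsilon\,|\mathbb T|.\tag{24}$$

**Closeness in energy.** By (4),
$$\mathcal E(u)-\mathcal E(f)=\mathcal E(u-f)+2\sum_{i\in X}|a_i|\big(y_iu(x_i)-y_if(x_i)\big)-2\varepsilon\int f(u-f).$$
The definition of $q$ gives $|a_i|\le1/\varepsilon$ and $|a_i|(y_if(x_i)-1)\le\varepsilon$. Combining these with (23) and (24), we obtain
$$\mathbb E\,\mathcal E(u-f)+2\,\mathbb E\sum_{i\in X}|a_i|\big(y_iu(x_i)-\chi(x_i)\big)\le\varepsilon^{2/5}|\mathbb T|.\tag{25}$$
Every summand is nonnegative, because $\hat f_n$ satisfies the constraints.

**Closeness of values.** Lemma 3(b) and Proposition 1(a) give $\mathbb P(F<-1/2)\le5\sqrt\varepsilon$. So, by Lemma 3(c), all but an expected $C\sqrt\varepsilon\,|\mathbb T|$ negative points of $X$ satisfy
$$\chi(x_i)=1,\qquad|a_i|\ge1/(5d),\qquad|y_if(x_i)-1|\le\varepsilon.$$
Put $t=\varepsilon^{1/10}$. By (25) and Markov's inequality, the expected number of negative points with $|u-f|\ge t$ is at most $Cd\varepsilon^{3/10}|\mathbb T|$.

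Apply Lemma 2 to $u-f$ and the negative points, with $E_0=2\varepsilon^{2/5}$. This gives
$$\mathbb E\operatorname{vol}\{|u-f|\ge2t\}\le Cd^2\eta^{-1}\varepsilon^{(1-2\theta)/5}|\mathbb T|\le\varepsilon^{1/6}|\mathbb T|.$$
The reverse inequality of Lemma 2, applied to all of $X$, bounds the expected number of points with $|u-f|\ge3t$ by $C\varepsilon^{1/6}|\mathbb T|$. Since $u=\hat f_n$ outside a fraction $\gamma$ of $Q$, this proves (b). ∎
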